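\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Matching bounds on the moments and tails of the inverse volume process of Brownian convex hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Theta$ be the time at which the convex hull of standard Brownian motion in $\R^n$ reaches unit volume, and let $L_n=\frac2\pi\Gamma(1+n/2)^{4/n}$. Panzo and Socher showed that $L_n\le\E[\Theta]\le n\sqrt[n]{n!}$. We prove that, for all $n\ge1$ and $q>0$, the difference $\E[\Theta^q]^{1/q}-L_n$ is within absolute constant factors of $n+q/\min\{n,\log(e+q/n^2)\}$. We also determine both tails of $\Theta$, at every level and in every dimension, up to absolute constants in the exponent and the prefactor. These constants are not computed. A separate, explicit bound on $\E[\Theta]$ improves the upper bound of Panzo and Socher for every $n\ge2$.
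\end{abstract}

\noindent\textbf{Keywords:} Brownian convex hull, inverse process, concentration, small ball probability, mixed volume.

\smallskip
\noindent\textbf{AMS MSC 2020:} Primary 60D05, 60J65; Secondary 52A39, 60E15.

\section{Introduction}

Let $W$ be a standard Brownian motion in $\R^n$ with $W_0=0$, and put
\[
\cH_t:=\conv\{W_s:0\le s\le t\}.
\]
Write $V_t$ and $S_t$ for the volume and the surface area of $\cH_t$. Their \emph{inverse processes} are
\[
\Theta^X_y:=\inf\{t\ge0:X_t>y\},\qquad X\in\{V,S\}.
\]
Scaling reduces every level $y>0$ to $y=1$, and our subject is $\Theta:=\Theta_1^V$.

The means of $V_1$ and $S_1$ were found by Eldan \cite{Eldan}:
\begin{equation}\label{eq:Eldan}
\E[V_1]=\frac{(\pi/2)^{n/2}}{\Gamma(1+n/2)^2},\qquad \E[S_1]=\frac{2(2\pi)^{(n-1)/2}}{\Gamma(n)}.
\end{equation}
The inverse processes were first studied in the plane by Cygan, Panzo and \v{S}ebek \cite{CPS}, who obtained $2/\pi\le\E[\Theta]\le1.6651$ there. The main theorem of Panzo and Socher \cite[Theorem 1]{PS} covers every dimension and reads
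\begin{equation}\label{eq:PS}
L_n:=\frac2\pi\,\Gamma(1+n/2)^{4/n}\le\E[\Theta]\le n\sqrt[n]{n!}.
\end{equation}
Both sides have order $n^2$, and their ratio tends to $2\pi e$.

The tails have been studied in fixed dimension. For planar hulls, see the large deviation theorems of Akopyan and Vysotsky \cite{AV} and the physical derivation of both tails in \cite{MS}. Related high dimensional results include the small ball estimates of Paouris and Pivovarov \cite{PP} for random convex sets. Paouris, Pivovarov and Valettas \cite{PPV} proved concentration for the volume of a random projection of a symmetric body, in the range of dimensions where its volume radius is governed by the mean width.

In this paper we replace \eqref{eq:PS} by a two-sided estimate for every positive moment of $\Theta$. The estimate gives the order of the \emph{excess} over $L_n$, uniformly in the dimension and in the order of the moment. We also prove matching upper and lower bounds on both tails. The upper bound in \eqref{eq:PS} comes from a simplex that is built in $n$ stages. We keep the idea of working in stages, but use a mixed volume of hulls in place of the simplex. For moderate deviations, this construction is needed only for the last few dimensions, and the others are handled by a martingale of random projections.

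\section{Main results}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. For instance, $L_n\asymp n^2$. We write $\|X\|_q=\E[|X|^q]^{1/q}$ and
\[
\lambda_n(x):=\min\{n,\log(e+x)\},\qquad x\ge0.
\]
The first two theorems describe the moments and the tails of $\Theta$. Their proofs are completed in Section \ref{sec:end}.

\begin{theorem}\label{thm:moments}
For every dimension $n\ge1$ and every $q>0$,
\[
L_n+c\left(n+\frac{q}{\lambda_n(q/n^2)}\right)\le\|\Theta\|_q\le L_n+C\left(n+\frac{q}{\lambda_n(q/n^2)}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:tails}
For $n\ge1$ and $t>0$, let
\[
I_n(t):=\frac{(t-L_n)^2}{t}\,\lambda_n(t/L_n).
\]
Then
\begin{align*}
c\,e^{-CI_n(t)}&\le\PP(\Theta\ge t)\le C\,e^{-cI_n(t)}&&\text{if }t\ge L_n,\\
c\,e^{-CI_n(t)}&\le\PP(\Theta\le t)\le C\,e^{-cI_n(t)}&&\text{if }t\le L_n.
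\end{align*}
\end{theorem}

\begin{remark}
Theorem \ref{thm:tails} contains four regimes:
\[
I_n(t)\asymp
\begin{cases}
n^4/t,&0<t\le L_n/2,\\
(t-L_n)^2/n^2,&L_n/2\le t\le2L_n,\\
t\log(t/L_n),&2L_n\le t\le e^nL_n,\\
nt,&t\ge e^nL_n.
\end{cases}
\]
Thus the tails are of Gaussian type on the scale $n$, and they remain so for deviations as large as $L_n$. In the last regime, the exponent has the order of the cost of confining $W$ to a unit cube.
\end{remark}

Because their constants are unspecified, these theorems give no numerical bound in a given dimension. The next one does. It is proved in Section \ref{sec:upper}.

\begin{theorem}\label{thm:explicit}
For every dimension $n\ge2$,
\[
\E[\Theta]\le\frac{8}{\pi^2}\,n\,\Gamma(1+n/2)^{2/n}\le\frac8{\pi^2}\,n\sqrt[n]{n!}.
\]
\end{theorem}

\begin{remark}
For $n=2$ the first bound is $16/\pi^2<1.622$, which is also below the planar bound of \cite{CPS}.
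\end{remark}

The first order asymptotics are summarized in the following corollary.

\begin{corollary}\label{cor:limit}
Let $X=V$ or $X=S$, and let $q_n>0$. If $q_n=o(n^2)$, then
\[
\lim_{n\to\infty}\frac{\|\Theta_1^X\|_{q_n}}{n^2}=\frac1{2\pi e^2}.
\]
For $X=V$, the condition $q_n=o(n^2)$ is also necessary.
\end{corollary}

\section{Preliminaries}

Put $Z:=V_1/\E[V_1]$. Brownian scaling (see \cite[Proposition 1]{PS}) and \eqref{eq:Eldan} give
\begin{equation}\label{eq:scaling}
\Theta\stackrel d=V_1^{-2/n}=L_nZ^{-2/n},\qquad \Theta_1^S\stackrel d=S_1^{-2/(n-1)}\quad(n\ge2\text{ for }S).
\end{equation}

We write $\gamma$ for a standard normal variable, $g,g'$ for independent standard Gaussian vectors in $\R^m$, $\gamma_m$ for their law, and $B$ for the Euclidean unit ball, of volume $\kappa_m$. We use the following known inequalities.
\begin{itemize}
\item[(G1)] If $\phi$ is $b$-Lipschitz, then $\E e^{t(\phi(g)-\E\phi(g))}\le e^{t^2b^2/2}$. The same holds for Wiener functionals that are $b$-Lipschitz along the Cameron--Martin space. Also $\gamma_m(D)(1-\gamma_m(D+RB))\le e^{-R^2/4}$ for Borel sets $D$. See \cite{Ledoux}.
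\item[(G2)] For Lipschitz $\phi$ we have $\E e^{\phi-\E\phi}\le\E e^{a|\nabla\phi|^2}$, with $a=1$ under $\gamma_m$, and with $a=2/m$ under the uniform law on $\mathbb S^{m-1}$, $m\ge4$. This is a consequence of the logarithmic Sobolev inequality \cite{BG}.
\item[(G3)] If $F$ is a $b$-Lipschitz seminorm and $F(g)$ has median $M>0$, then $\PP(F(g)\le sM)\le(2s)^{M^2/(4b^2)}$ for $0\le s\le1/2$ \cite[Theorem 4]{LO}.
\end{itemize}

Our reference for convex geometry is \cite{Schneider}. Convex bodies have nonempty interior, $h_K$ is the support function of $K$, and $K[j]$ in a mixed volume stands for $j$ copies of $K$. For $K\subset\R^m$, set
\[
U_j(K):=\frac{V(K[j],B[m-j])}{\kappa_m},\qquad
\delta_j(K):=\log\frac{U_j(K)^2}{U_{j-1}(K)U_{j+1}(K)}.
\]
The Alexandrov--Fenchel inequality gives $\delta_j\ge0$. By Kubota's formula, $\kappa_jU_j(K)$ is the mean volume of a uniformly random $j$-dimensional projection of $K$. Hence, when $K$ is the Brownian hull at time $1$ in $\R^m$,
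\[
u_j:=\E U_j(K)=\frac{2^{-j/2}}{\Gamma(1+j/2)}.
\]
For this $K$ we put $Z_{j,m}:=U_j(K)/u_j$, so that $Z=Z_{n,n}$. The ratio $u_{j-1}/u_j$ is the mean of a $\chi_{j+1}$ variable. Therefore, for $j\ge1$,
\begin{equation}\label{eq:u}
\sqrt j\le\frac{u_{j-1}}{u_j}\le\sqrt{j+1},\qquad
u_j\le\Big(\frac ej\Big)^{j/2},\qquad
\log\frac{u_j^2}{u_{j-1}u_{j+1}}\le\frac1j.
\end{equation}

Let $1\le k\le m$, and let $\mathcal C$ be a list of $m-k$ convex bodies in $\R^m$. The normalized mixed area measure defined by
\[
\int h_M\,d\mu=\frac{V(M,\mathcal C,B[k-1])}{V(\mathcal C,B[k])},\qquad M\text{ compact and convex},
\]
is a probability measure on $\mathbb S^{m-1}$ with barycenter $0$. We call it an \emph{area measure of codegree $k$} and write $\Sigma=\int v\otimes v\,d\mu$. When $\mathcal C=K[j]$, we write $\mu_j$ and $\Sigma_j$. Part (ii) of the next lemma uses the Cauchy--Schwarz inequality for the Alexandrov--Fenchel form, a classical device in stability estimates.

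\begin{lemma}\label{lem:area}
\emph{(i)} Let $\mu$ be an area measure of codegree $k$. If $k\ge2$, $|\theta|=1$ and $\psi:\R\to\R$ is convex, then $\int\psi(\ip\theta v)\,d\mu\le\E\psi(\gamma/\sqrt{k-1})$. For every $k\ge1$ and $z\in\R^m$,
\begin{equation}\label{eq:subg}
\int e^{\ip zv}d\mu\le e^{|z|^2/k},\qquad\Sigma\le\frac2kI,\qquad\|\Sigma\|_{\HS}^2\le\frac2k.
\end{equation}
\emph{(ii)} For a convex body $K\subset\R^m$ and $1\le j<m$,
\[
\|\Sigma_j-\Sigma_{j-1}\|_{\HS}\le\frac{3\sqrt{\delta_j(K)}}{m-j}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:area}]
By continuity we may take all bodies to be smooth with positive curvature. Suppose that $r:=k-1\ge1$. Let $\mathcal A$ be the list of tensors $\nabla^2h_K+h_KI$ on the sphere, $K\in\mathcal C$, and let $\mathsf D$ be the mixed discriminant. The density of $\mu$ is proportional to $\mathsf D(\mathcal A,I[r])$. Define a symmetric tensor $T\ge0$ of trace $1$ by
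\[
\tr(TM)=\mathsf D(M,\mathcal A,I[r-1])/\mathsf D(\mathcal A,I[r]).
\]
For a unit tangent vector $\eta$, expand $I=P+\eta\otimes\eta$. Terms containing $\eta\otimes\eta$ twice vanish, so
\[
\mathsf D(\mathcal A,I[r])=\mathsf D(\mathcal A,P[r])+r\,\mathsf D(\eta\otimes\eta,\mathcal A,I[r-1]).
\]
Thus $T\le I/r$. The mixed cofactor tensor $\mathsf D(\mathcal A,I[r])T$ is divergence free, by polarization of the Cheng--Yau identity \cite{CY}. Integration by parts therefore gives, for smooth $\phi,\chi$,
\[
Q(\phi,\chi):=\frac{V(\phi,\chi,\mathcal C,B[r-1])}{V(\mathcal C,B[k])}
=\int\big(\phi\chi-\ip{T\nabla\phi}{\nabla\chi}\big)\,d\mu,
\]
where mixed volumes are extended linearly to differences of support functions.

(i) Let $\ell(v)=\ip\theta v$. Translation invariance gives $Q(\psi'(\ell),\ell)=0$. For smooth convex $\psi$ it follows that
\[
\int\big(r^{-1}\psi''(\ell)-\ell\psi'(\ell)\big)\,d\mu\ge0.
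\]
The semigroup $P_s$ generated by $r^{-1}\partial_x^2-x\partial_x$ preserves convexity and has invariant law $N(0,1/r)$. So for Lipschitz convex $\psi$, the integral $\int(P_s\psi)(\ell)\,d\mu$ increases to $\E\psi(\gamma/\sqrt r)$. This case suffices because $|\ell|\le1$. The first bound in \eqref{eq:subg} follows for $k\ge2$, and Hoeffding's lemma gives it for $k=1$. Letting $z\to0$ gives the second bound, and $\tr\Sigma=1$ then gives the third.

(ii) Take $\mathcal C=K[j-1]$, so that $\mu=\mu_{j-1}$ and $r=m-j$. For a symmetric matrix $M$ with $\|M\|_{\HS}=1$, put
\[
\chi=\frac{U_{j-1}}{U_j}h_K-1,\qquad\phi(v)=\ip{Mv}v-\tr(M\Sigma_{j-1}).
\]
Both functions are $Q$-orthogonal to the constant $1$. By the Alexandrov--Fenchel inequality, $-Q$ is positive semidefinite on such functions. Moreover,
\[
-Q(\chi,\chi)=1-e^{-\delta_j}\le\delta_j,\qquad
-Q(\phi,\phi)\le\frac4r\int|Mv|^2d\mu\le\frac8{r^2}.
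\]
Since $Q(\chi,\phi)=\tr(M(\Sigma_j-\Sigma_{j-1}))$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Proofs of the main results}

By \eqref{eq:scaling}, we need to estimate the positive and negative moments of $Z$. We first treat $Z_{j,m}$ when $m-j$ is large compared with the order of the moment. We then pass to the volume, and finally prove the lower bounds.

\subsection{Intrinsic volumes below the top degree}

The first lemma measures the effect of one random projection. Its proof applies (G2) twice, as in the second order concentration method of \cite{BCG}.

\begin{lemma}\label{lem:step}
There is an absolute constant $A\ge100$ with the following property. Let $K\subset\R^m$ be a convex body, $j\ge1$, $p\ge1$ and $k:=m-j\ge Ap$. Let $\theta$ be uniform on $\mathbb S^{m-1}$, and put $f(\theta)=U_j(P_{\theta^\perp}K)/U_j(K)$, the numerator being computed in $\theta^\perp$. Then $\E f^{\pm p}\le e^{Cp^2\beta}$ with
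\[
\beta=k^{-1/2}\|\Sigma_j\|_{\HS}+p^2k^{-3}.
\]
If $m\ge2j$, the same bound holds with $\beta=j/m^2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:step}]
The seminorm $F(x)=\sqrt{\pi/2}\int|\ip xv|\,d\mu_j$ satisfies $\E F(g)=1$, and it is $(k-1)^{-1/2}$-Lipschitz by Lemma \ref{lem:area}(i). The projection formula for mixed volumes shows that $f$ is proportional to $F$, and Kubota's formula shows that $\E f=1$. Thus
\[
f(\theta)=\E|g|\cdot F(\theta)=\E\big[F(g)\,\big|\,g/|g|=\theta\big],
\]
so $\E\psi(f)\le\E\psi(F(g))$ for convex $\psi$. For large $A$, (G1) gives $\PP(f<1/2)\le e^{-ck}$, and (G3) gives $\E f^{-2p}\le C^p$. Hence
\[
\E[f^{\pm p};f<1/2]\le C^pe^{-ck}\le Ck^{-3}\le C\beta
\]
for either choice of $\beta$. Comparing second derivatives shows that
\[
(1+y)^{\pm p}\le\pm py+\cosh(6py),\qquad y\ge-1/2,
\]
and the right side is nonnegative for all real $y$. With $Y=f-1$, it therefore suffices to prove $\E e^{tY}\le e^{Ct^2\beta}$ for $t=\pm6p$.

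For the first choice of $\beta$, let
\[
\varepsilon=32t^2/k^2+\tfrac12\sqrt k\,\|\Sigma_j\|_{\HS}<1,\qquad
F_\varepsilon(x)=\E F(\sqrt{1-\varepsilon}\,x+\sqrt\varepsilon\,g').
\]
A conditional application of (G1) gives $\E e^{tY}\le e^{\varepsilon t^2/k}\,\E e^{t(F_\varepsilon(g)-1)}$. The Hessian $H$ of $F_\varepsilon$ satisfies $0\le H\le\varepsilon^{-1/2}\Sigma_j$, so $4t^2H^2\le I/2$. Also $\E\nabla F_\varepsilon(g)=0$, because $F_\varepsilon$ is even. Using (G2) twice, we get
\begin{align*}
\E e^{t(F_\varepsilon(g)-1)}
&\le\E e^{t^2|\nabla F_\varepsilon(g)|^2}
=\E e^{\sqrt2\,t\ip{\nabla F_\varepsilon(g)}{g'}}
\le\E e^{2t^2|H(g)g'|^2}\\
&=\E\det(I-4t^2H(g)^2)^{-1/2}\le\exp\big(4t^2\|\Sigma_j\|_{\HS}^2/\varepsilon\big).
\end{align*}
Both $\varepsilon/k$ and $\|\Sigma_j\|_{\HS}^2/\varepsilon$ are at most $C\beta$, as required.

Now let $m\ge2j$. The homogeneous extension of $f$ is $b$-Lipschitz with $b^2=m/(k-1)\le1+Cj/m$. Its radial derivative on the sphere is $f$, so the spherical gradient obeys $|\nabla f|^2\le b^2-f^2\le Cj/m-2Y$. Let $\Lambda=\max_\pm\log\E e^{\pm tY}\ge0$. Since $4|t|/m\le1/2$, (G2) and Jensen's inequality give
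\[
\Lambda\le Ct^2j/m^2+\log\E e^{-4t^2Y/m}\le Ct^2j/m^2+\Lambda/2.\qedhere
\]
\end{proof}

By \eqref{eq:subg}, the first choice of $\beta$ is at most $C/k$, but summing this bound over successive projections loses a logarithm. We avoid the loss by using Lemma \ref{lem:area}(ii) to bound $\beta$ in terms of the variables being estimated.

\begin{proposition}\label{prop:below}
If $p\ge1$, $j\ge0$ and $m\ge j+2Ap$, then $\E Z_{j,m}^{\pm p}\le e^{Cp^2j/m}$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:below}]
We may assume $j\ge1$. Start with the Brownian hull $K_M$ at time $1$ in $\R^M$. Obtain $K_{l-1}$ by projecting $K_l$ onto a uniformly chosen hyperplane of its ambient space. Up to isometry, $K_l$ is an $l$-dimensional Brownian hull, so we may take $Z_{i,l}=U_i(K_l)/u_i$.

\smallskip\noindent\textbf{Step 1:} $m\ge\max\{2j,j+Ap\}$.
Iterating the second bound of Lemma \ref{lem:step} gives $\E(Z_{j,m}/Z_{j,M})^{\pm p}\le e^{Cp^2j/m}$. The projections of $K_M$ onto $\lfloor M/j\rfloor$ mutually orthogonal, uniformly rotated $j$-planes have i.i.d.\ volumes. The conditional expectation of their normalized average, given $K_M$, is $Z_{j,M}$. Hence
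\[
\Var Z_{j,M}\le\Var Z_{j,j}/\lfloor M/j\rfloor\to0\qquad(M\to\infty).
\]
So $Z_{j,m}/Z_{j,M}$ converges in law to $Z_{j,m}$, and Fatou's lemma gives the bound.

\smallskip\noindent\textbf{Step 2:} $j+2Ap\le m<2j$.
Fix $p$. Let $\psi(J)$ be the supremum of $\log\E Z_{i,l}^{\pm p}$ over both signs, $i\le J$ and $l\ge i+2Ap$. We must show that $\psi(J)\le Cp^2$.

Take $M=2j$, and for $m-j<k\le j$ put
\[
\beta_k=k^{-1/2}\|\Sigma_j(K_{j+k})\|_{\HS}+4p^2k^{-3}\le C/k.
\]
Successive conditioning, with Lemma \ref{lem:step} and Step 1 applied to the exponent $2p$, gives
\[
\E\Big[Z_{j,m}^{\pm2p}e^{-Cp^2\sum_k\beta_k}\Big]\le\E Z_{j,2j}^{\pm2p}\le e^{Cp^2}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\log\E Z_{j,m}^{\pm p}\le Cp^2+\tfrac12\log\E e^{C_1p^2\sum_k\beta_k}
\end{equation}
with an absolute constant $C_1$. In particular $\psi(J)\le Cp^2\log(2J)$.

The indices $k$ outside $[4Ap,j/16]$ contribute at most $C$ to $\sum_k\beta_k$. For each remaining $k$, work with the body $K_{j+k}$ and set
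\[
D=\lfloor\sqrt{jk}\rfloor,\qquad h=\lfloor k/2\rfloor,\qquad\Delta=\sum_{i=j-D+1}^j\delta_i.
\]
Then $2h\le D$ and $D+h\le j/2$. Lemma \ref{lem:area} yields
\[
\|\Sigma_j\|_{\HS}\le\|\Sigma_{j-D}\|_{\HS}+\sum_{i=j-D+1}^j\frac{3\sqrt{\delta_i}}{j+k-i}\le\sqrt{2/D}+C\sqrt{\Delta/k}.
\]
Since every $\delta_i$ is nonnegative, telescoping gives
\[
h\Delta\le\sum_{a=0}^{h-1}\sum_{i=j-D-a}^{j+a}\delta_i=\log\frac{U_{j-D}U_j}{U_{j-D-h}U_{j+h}}.
\]
With $u_i$ in place of $U_i$, the last expression is at most $4hD/j$, by the same identity and \eqref{eq:u}. Thus $\Delta\le4D/j+\xi_k/h$, where $\xi_k$ is the sum of $|\log Z_{i,j+k}|$ over the four indices $i=j-D-h,\,j-D,\,j,\,j+h$. We conclude that
\[
\beta_k\le Ck^{-1}(k/j)^{1/4}+Ck^{-3/2}\sqrt{\xi_k}+4p^2k^{-3}.
\]
The first and last terms have bounded sums, and $\sum_kk^{-3/2}\le Cp^{-1/2}$. With probability weights $\pi_k\propto k^{-3/2}$ on the remaining indices (if there are any), we obtain
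\[
C_1p^2\sum_k\beta_k\le Cp^2+Cp^{3/2}\sum_k\pi_k\sqrt{\xi_k}\le Cp^2+\frac p4\sum_k\pi_k\xi_k.
\]
The last term is a convex combination of variables $p|\log Z_{i,l}|$ with $i\le2j$ and $l-i\ge2Ap$. By convexity, its exponential has mean at most $2e^{\psi(2j)}$. Now \eqref{eq:CS} and Step 1 give
\[
\psi(J)\le Cp^2+\tfrac12\psi(2J).
\]
Iterate this inequality. The logarithmic bound shows that $2^{-a}\psi(2^aJ)\to0$, so $\psi(J)\le2Cp^2$.
\end{proof}

\subsection{Upper bounds on the moments of the volume}\label{sec:upper}

For an area measure $\mu$ on $\mathbb S^{n-1}$, let $w_t=w_t(\mu):=\int h_{\cH_t}\,d\mu$. As $\mu$ has barycenter $0$, this integral does not change when the hull is translated. Let $m_k(p)$ be the supremum of $\E w_1(\mu)^{-p}$ over area measures of codegree $k$.

\begin{lemma}\label{lem:blocks}
For $1\le d\le n$ and $p>0$, with the convention $U_0=1$,
\[
\E V_1^{-p}\le\kappa_n^{-p}\,\E\big[U_{n-d}(\cH_{1-d/n})^{-p}\big]\,n^{dp/2}\prod_{k=1}^dm_k(p).
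\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:blocks}]
Divide $[1-d/n,1]$ into $d$ intervals of length $1/n$. Let $K_1,\dots,K_d$ be the hulls of the corresponding pieces of the path, each translated to start at $0$. They are independent copies of $n^{-1/2}\cH_1$ and are independent of $\cH_{1-d/n}$. Put
\[
M_i=V(\cH_{1-d/n}[n-d],K_1,\dots,K_i,B[d-i]).
\]
Monotonicity and translation invariance give $V_1\ge M_d$. Furthermore, $M_i/M_{i-1}=\int h_{K_i}\,d\mu$, where $\mu$ has codegree $d-i+1$ and is determined by the earlier bodies. Hence $\E M_i^{-p}\le n^{p/2}m_{d-i+1}(p)\,\E M_{i-1}^{-p}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
We have $w_1=\int(h_{\cH_1}(v)-\frac12\ip{W_1}v)\,d\mu$. By Pitman's theorem \cite{Pitman}, the integrand has the law of $\chi_3/2$ for each $v$. Jensen's inequality gives $m_k(1)\le2\E\chi_3^{-1}=\sqrt{8/\pi}$. For $n\ge2$, Lemma \ref{lem:blocks} with $d=n$ now shows that
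\[
\E[\Theta]\le(\E V_1^{-1})^{2/n}\le\frac{8n}{\pi}\kappa_n^{-2/n}=\frac8{\pi^2}n\,\Gamma(1+n/2)^{2/n}.
\]
Finally, $\Gamma(1+n/2)^2\le n!$ by log-convexity.
\end{proof}

The next lemma is the source of the factor $\lambda_n$ in our results.

\begin{lemma}\label{lem:small}
For $p\ge1$ we have $m_k(p)\le(C\Psi_k(p))^{p/2}$, where
\[
\Psi_k(p):=1+\frac{p/k}{\lambda_k(p/k)}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:small}]
Let $\mu$ have codegree $k$. We claim that
\begin{equation}\label{eq:small}
\PP(w_1^{-2}\ge T)\le e^{-ckT\lambda_k(T)},\qquad T\ge4.
\end{equation}
For $T\ge4\Psi_k(p)$ we have $\lambda_k(T)\ge c\lambda_k(p/k)$. So \eqref{eq:small} implies that $(w_1^{-2}-4\Psi_k(p))_+$ is stochastically dominated by an exponential variable of rate $ck\lambda_k(p/k)$. This gives $\|w_1^{-2}\|_{p/2}\le\|w_1^{-2}\|_p\le C\Psi_k(p)$, which is the lemma.

To prove the claim, note that $\E w_1=\sqrt{2/\pi}$. Adding a Cameron--Martin path $\varphi$ to $W$ changes $w_1$ by at most
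\[
\int\Big(\int_0^1\ip{\varphi'(s)}v^2ds\Big)^{1/2}d\mu\le\sqrt{2/k}\,\|\varphi'\|_{L^2}.
\]
Thus $\PP(w_1\le1/2)\le e^{-ck}$ by (G1). Using independent time intervals of unit length, we get
\[
\PP(w_1^{-2}\ge T)=\PP(w_{T/4}\le1/2)\le e^{-ck\lfloor T/4\rfloor}.
\]
Define $\ell>0$ by $\ell^2=\min\{k,\log T\}/12800$. The last display proves \eqref{eq:small} when $\ell<1$.

Suppose that $\ell\ge1$ and put $N=\lfloor\ell^2T\rfloor$. By scaling, it suffices to show that $\PP(w_N\le\ell)\le e^{-ckN}$. Condition on the path up to an integer time $a$ at which $w_a\le\ell$. The function $h_{\cH_a}(v)-\ip{W_a}v$ is nonnegative and has $\mu$-integral $w_a$. So the set $E_a$ on which it is at most $2\ell$ has $\mu(E_a)\ge1/2$. Let
\[
D_a=\big\{y\in\R^n:\mu\{v\in E_a:\ip yv>3\ell\}\le e^{-20\ell^2}\big\}.
\]
If $W_{a+1}-W_a\notin D_a$, then $w_{a+1}-w_a\ge\ell e^{-20\ell^2}$.

We next show that $D_a$ has small Gaussian measure. Let $R^2=k/80$. For $|z|\le R$, \eqref{eq:subg} gives $\mu\{\ip zv>\ell\}\le e^{-20\ell^2}$. Every $x\in D_a+RB$ therefore satisfies $\mu\{v\in E_a:\ip xv>4\ell\}\le2e^{-20\ell^2}$. Integrating in $x$ over $\R^n$ gives
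\[
\tfrac12e^{-11\ell^2}\le\tfrac12\PP(\gamma>4\ell)\le2e^{-20\ell^2}+1-\gamma_n(D_a+RB).
\]
Hence $1-\gamma_n(D_a+RB)\ge e^{-20\ell^2}$, and (G1) yields
\[
\gamma_n(D_a)\le e^{20\ell^2-k/320}\le e^{-k/640}.
\]
Set $D_a=\emptyset$ when $w_a>\ell$. On the event $\{w_N\le\ell\}$, at most $e^{20\ell^2}\le N/2$ of the first $N$ increments lie outside their sets $D_a$. A union bound and successive conditioning give $\PP(w_N\le\ell)\le2^Ne^{-kN/1280}$. Since $k\ge12800$, this is at most $e^{-ckN}$.
\end{proof}

\begin{proposition}\label{prop:upper}
For $n\ge1$ and $p\ge1$,
\begin{equation}\label{eq:far}
\E Z^{-p}\le(C\Psi_n(p))^{np/2},\qquad\E Z^p\le(C(1+p/n))^{np/2}.
\end{equation}
If moreover $p\le4n$, then $\E Z^{\pm p}\le e^{Cp^2}$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Recall that $\E V_1=\kappa_nu_n$. We have $\Psi_k(p)\le(n/k)^2\Psi_n(p)$ and $\prod_{k\le n}(n/k)\le e^n$. So the first bound in \eqref{eq:far} follows from \eqref{eq:u} and Lemmas \ref{lem:blocks} and \ref{lem:small} with $d=n$.

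For the second, let $m=2n+\lceil2Ap\rceil$. Realize $\cH_1$ as the projection of an $m$-dimensional Brownian hull $K$ onto an $n$-plane $E$. Then
\[
\kappa_mU_n(K)\ge V\big(K[n],(B\cap E^\perp)[m-n]\big)=\binom mn^{-1}\kappa_{m-n}V_1.
\]
Now $\binom mn\le(em/n)^n$, $\kappa_m/\kappa_{m-n}\le(C/m)^{n/2}$ and $\kappa_n^{-1}\le(Cn)^{n/2}$. Thus $Z\le(Cm/n)^{n/2}Z_{n,m}$, while $\E Z_{n,m}^p\le C^{np}$ by Proposition \ref{prop:below}. This proves \eqref{eq:far}.

The last assertion follows from \eqref{eq:far} when $n/(10A)\le p\le4n$. For smaller $p$, take $d=\lceil4Ap\rceil\le n/2$. We have
\[
(1-d/n)^{n-d}\ge e^{-d},\qquad
\frac{u_n}{u_{n-d}}\le\Big(\frac2n\Big)^{d/2},\qquad
\prod_{k=1}^d\Psi_k(p)\le\prod_{k=1}^d\frac{2d}k\le(2e)^d.
\]
Lemmas \ref{lem:blocks} and \ref{lem:small}, scaling and Proposition \ref{prop:below} now give
\[
\E Z^{-p}\le C^{dp}\,\E Z_{n-d,n}^{-p}\le e^{Cp^2}.
\]
For positive moments, log-concavity of $j\mapsto U_j$ gives $U_n\le U_{n-d}^{n/(n-d)}$. By \eqref{eq:u}, this implies $Z\le C^dZ_{n-d,n}^{n/(n-d)}$. Apply Proposition \ref{prop:below} with the exponent $pn/(n-d)\le2p$.
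\end{proof}

\subsection{Lower bounds}

A dilation of the whole path changes the volume, but its law is singular with respect to Wiener measure. We show that dilating only a polygonal approximation with $O(n)$ steps has a comparable effect. The proof uses Tsirelson's Gaussian representation of intrinsic volumes \cite{Tsirelson}, the face computation of Gao and Vitale \cite{GV}, and an identity of Schl\"afli type.

\begin{lemma}\label{lem:tilt}
There is an absolute integer $A_1\ge1$ such that the following holds with $N=A_1n$. Let $X$ interpolate $W$ linearly between the times $0,1/N,\dots,1$. Let $v(s)$ be the expected volume of the hull of $W+(e^s-1)X$ on $[0,1]$. Then, for $0\le s\le s_0:=1/(16A_1)$,
\[
v(s)\ge e^{ns/16}v(0),\qquad v(-s)\le e^{-ns/16}v(0).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:tilt}]
By monotone convergence, it suffices to treat the path sampled at multiples of $1/M$, where $M=2^aN$ is large. Let
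\[
P=\conv\{0,e_1,e_1+e_2,\dots,e_1+\dots+e_M\}\subset\R^M,
\]
and let $\Pi$ be the orthogonal projection onto the vectors that are constant on each of $N$ consecutive blocks of length $M/N$. The sampled hull has the law of $M^{-1/2}Ge^{s\Pi}P$, where $G$ is a standard Gaussian $n\times M$ matrix. By Kubota's formula, its expected volume is proportional to $U_n(e^{s\Pi}P)$. The external angle formula makes this proportional to $\sum_Fa_F(s)$, where
\[
a_F(s)=|e^{s\Pi}F|\int_{e^{-s\Pi}\mathcal N_F}e^{-|z|^2/2}dz.
\]
Here $F$ runs over the $n$-faces of $P$, $|F|$ is the $n$-volume of $F$, and $\mathcal N_F$ is its normal cone. Put $H(s)=\log\big(\sum_Fa_F(s)/\sum_Fa_F(0)\big)$.

\smallskip\noindent\textbf{Step 1:} the derivative of $H$.
Let $E$ be the linear space parallel to $F$, and let $\alpha_1,\dots,\alpha_n\in[0,1]$ be the eigenvalues of the compression of $\Pi$ to $E$. The Jacobian of $e^{s\Pi}$ on $E$ and its logarithmic derivative are
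\[
J_F(s)=\prod_i(1-\alpha_i+\alpha_ie^{2s})^{1/2},\qquad
\tau_F(s)=\sum_i\frac{\alpha_ie^{2s}}{1-\alpha_i+\alpha_ie^{2s}}.
\]
The Jacobian of $e^{-s\Pi}$ on $E^\perp$ is $e^{-Ns}J_F(s)$, by Jacobi's identity for complementary minors. Hence
\begin{equation}\label{eq:aF}
a_F(s)=|F|\,J_F(s)^2e^{-Ns}\int_{\mathcal N_F}e^{(1-e^{-2s})|\Pi z|^2/2}\,e^{-|z|^2/2}dz.
\end{equation}
For an $(n+1)$-face $F'\supset F$, let $\nu_{F',F}$ be the outer unit normal of $F'$ at $F$. The divergence theorem in $E^\perp$ gives
\[
\int_{\mathcal N_F}\big(|\Pi z|^2-N+\tau_F(0)\big)e^{-|z|^2/2}dz
=\sum_{F'\supset F}\int_{\mathcal N_{F'}}\ip{\Pi z}{\nu_{F',F}}e^{-|z|^2/2}dz.
\]
Multiply by $|F|$ and sum over $F$. The right side then vanishes, because $\sum_{F\subset F'}|F|\nu_{F',F}=0$ for each $F'$. Thus
\begin{equation}\label{eq:Schlafli}
\E_0|\Pi z|^2=N-\bar\tau,\qquad\bar\tau:=\E_0\tau_F(0),
\end{equation}
where $\E_0$ averages over pairs $(F,z)$, $z\in\mathcal N_F$, with weight $|F|e^{-|z|^2/2}dz$. Differentiating \eqref{eq:aF} now gives $H'(0)=\bar\tau$. The same argument for the polytope $e^{s\Pi}P$ gives
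\begin{equation}\label{eq:Hprime}
H'(s)=\frac{\sum_F\tau_F(s)a_F(s)}{\sum_Fa_F(s)}\in[0,n].
\end{equation}

\smallskip\noindent\textbf{Step 2:} typical faces.
A face has vertex indices $i_0<\dots<i_n$ and gaps $l_b=i_b-i_{b-1}$. The faces with given gaps have total weight $\sum a_F(0)$ proportional to $(l_1\cdots l_n)^{-1/2}$ \cite{GV}. Indeed, $|F|=\sqrt{l_1\cdots l_n}/n!$, and a Gaussian vector in $E^\perp$ lies in $\mathcal N_F$ exactly when its partial sums are maximal at the vertex indices. The bridge across the $b$th gap meets this condition with probability $1/l_b$. The probabilities that both outer pieces meet it add up to $1$ as $i_0$ varies.

Call a gap short if $l_b<4M/N$, and call $F$ bad if more than $n/2$ of its gaps are short. The sum of $(l_1\cdots l_n)^{-1/2}$ over all gaps with $\sum_bl_b\le M$ is at least $(M/n)^{n/2}$. Its bad part is at most
\[
e^nA_1^{-n/4}\Big(\sum_{l\ge1}\frac{e^{-nl/M}}{\sqrt l}+\sqrt{A_1}\sum_{l<4M/N}\frac1{\sqrt l}\Big)^n
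\le\big(e(\sqrt\pi+4)A_1^{-1/4}\big)^n\Big(\frac Mn\Big)^{n/2}.
\]
Fix $A_1$ so large that the bad faces carry at most a fraction $e^{-2n}$ of the weight. The indicators of the gaps form an orthogonal basis of $E$. At least half of any gap that is not short consists of whole blocks. So $\tau_F(0)\ge n/4$ unless $F$ is bad, and $\bar\tau\ge n/8$.

\smallskip\noindent\textbf{Step 3:} conclusion.
Let $0\le s\le s_0$. We have $\log J_F(s)\ge s\tau_F(0)$ and $(1-e^{-2s})/2\ge s-s^2$. Jensen's inequality, \eqref{eq:aF} and \eqref{eq:Schlafli} give
\[
H(s)\ge2s\bar\tau-Ns+(s-s^2)(N-\bar\tau)\ge s\bar\tau-Ns^2\ge ns/16.
\]
Now let $-s_0\le s\le0$. Then $a_F(s)\le e^{N|s|}a_F(0)$ by \eqref{eq:aF}, and $H(s)\ge-n|s|$ by \eqref{eq:Hprime}. At parameter $s$, the bad faces thus carry at most a fraction $e^{(N+n)|s|-2n}\le1/2$ of the weight. The other faces have $\tau_F(s)\ge e^{2s}\tau_F(0)\ge n/8$. So $H'(s)\ge n/16$ on $[-s_0,0]$, which completes the proof.
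\end{proof}

\begin{proposition}\label{prop:lower}
We have $\log\|Z^{-1}\|_p\ge c(p+1)$ for $0<p\le2n$, and $\log\|Z\|_p\ge cp$ for $2\le p\le2n$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
The perturbation in Lemma \ref{lem:tilt} multiplies $nN$ independent standard Gaussian coordinates by $e^s$. Its density $\varrho_s$ satisfies $\E[Z\varrho_s]=v(s)/v(0)$. For $0<\alpha\le2$ and $|s|\le s_0$,
\[
\log\E\varrho_s^\alpha=nN\Big((1-\alpha)s-\tfrac12\log\big(\alpha+(1-\alpha)e^{2s}\big)\Big).
\]
Taylor's formula gives $\big|\log\|\varrho_s\|_\alpha\big|\le C|1-\alpha|n^2s^2$. By H\"older's inequality,
\[
\|\varrho_{-s}\|_{p/(p+1)}\le\E[Z\varrho_{-s}]\,\|Z^{-1}\|_p,\qquad
\E[Z\varrho_s]\le\|Z\|_p\|\varrho_s\|_{p/(p-1)}.
\]
For $0\le s\le s_0$ and $p$ in the respective ranges, it follows that
\[
\log\|Z^{\pm1}\|_p\ge\frac{ns}{16}-\frac{Cn^2s^2}{p\mp1}.
\]
Take $s=\varepsilon(p\mp1)/n$ with a small absolute constant $\varepsilon$.
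\end{proof}

For the far tails we construct suitable events directly. The use of polarity below follows Gluskin's approach to the volume of polytopes \cite{Gluskin}.

\begin{lemma}\label{lem:events}
If $0<t\le L_n$, then $\PP(\Theta\le t)\ge ce^{-Cn^4/t}$. If $t\ge L_n$, then $\PP(\Theta\ge t)\ge e^{-Ct\lambda_n(t/L_n)}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:events}]
Let $t\le L_n$, and let $G$ be the standard Gaussian matrix with columns $\sqrt n(W_{i/n}-W_{(i-1)/n})$, $1\le i\le n$. Then $V_1\ge n^{-n/2}|\det G|/n!$. Since $\E\|G\|_{\mathrm{op}}\le2\sqrt n$, the symmetric set $\{\|G\|_{\mathrm{op}}\le3\sqrt n\}$ has probability at least $1/3$. Its translate by $b\sqrt n\,I$ therefore has probability at least $\frac13e^{-b^2n^2/2}$. Take $b=3+n/\sqrt t\le Cn/\sqrt t$. On the translate we have $V_1\ge(b-3)^n/n!\ge t^{-n/2}$, which proves the first claim.

Now let $t\ge L_n$. The path stays in $[-1/2,1/2]^n$ until time $t$ with probability at least $e^{-\pi^2nt/2}$. It remains to prove the bound with $\log(e+t/L_n)$ in place of $\lambda_n(t/L_n)$.

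Let $N\ge n$ be an integer. Under a new law $\mathbb Q$, let $W_1,\dots,W_N$ be independent $N(0,I/4)$ vectors, joined by independent Brownian bridges. Since $\sum|x_a-x_{a-1}|^2\le4\sum|x_a|^2$ when $x_0=0$, we have $d\mathbb Q/d\PP\le2^{nN}$. Put $\ell=\sqrt{\log(4N/n)}$. For each unit vector $\theta$,
\[
\mathbb Q\Big(\max_{s\le N}|\ip{W_s}\theta|\le2\ell\Big)\ge(1-2e^{-2\ell^2})^{2N}\ge e^{-n}.
\]
So, with $\mathbb Q$-probability at least $e^{-n}/2$, the directions $\theta$ with this property fill at least a fraction $e^{-n}/2$ of the sphere. The polar of $\conv(\cH_N\cup-\cH_N)$ then has volume at least $\frac12\kappa_n(2e\ell)^{-n}$. The Blaschke--Santal\'o inequality gives $V_N\le2\kappa_n(2e\ell)^n$. As $\Theta\stackrel d=NV_N^{-2/n}$, we obtain
\[
\PP\Big(\Theta\ge\frac{cnN}{\log(4N/n)}\Big)\ge e^{-CnN}.
\]
Choose $N=\lceil C_2\,ny\log(e+y)\rceil$, where $y=t/L_n$ and $C_2$ is a sufficiently large absolute constant.
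\end{proof}

\subsection{Moments and tails of the inverse process}\label{sec:end}

\begin{proof}[Proof of Theorem \ref{thm:tails}]
Put $y=t/L_n$ and $x=\frac n2|\log y|$. By \eqref{eq:scaling}, the probability to be estimated is $\PP(Z\le e^{-x})$ for the upper tail and $\PP(Z\ge e^x)$ for the lower tail. When $y$ lies in a fixed compact subset of $(0,\infty)$, $I_n(t)$ has order $x^2$. When $y$ is bounded away from $1$, it has order $t\lambda_n(y)$ if $y>1$ and order $n^4/t$ if $y<1$.

For the upper bounds we use Markov's inequality and Proposition \ref{prop:upper}. Fix a small absolute constant $\varepsilon$ and then a large one $C_0$.
\begin{itemize}
\item If $y\ge C_0$, take $p=\varepsilon ny\lambda_n(y)\ge1$. Then $\lambda_n(p/n)\ge\lambda_n(y)/2$, so $\Psi_n(p)\le3\varepsilon y$. The probability is at most $(3C\varepsilon)^{np/2}\le e^{-np/2}$.
\item If $y\le1/C_0$, take $p=\varepsilon n/y\ge1$. The probability is at most $(C(y+\varepsilon))^{np/2}\le e^{-np/2}$.
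\item Otherwise take $p=\varepsilon'x$, with $\varepsilon'$ so small that $p\le n$ and $Cp^2\le px/2$. If $p\ge1$, the probability is at most $e^{-\varepsilon'x^2/2}$. If $p<1$, then $x$ is bounded and the claim is trivial.
\end{itemize}

For the lower bounds, let $2\le p\le2n$. Propositions \ref{prop:upper} and \ref{prop:lower} give $\E Z^{\pm p}\ge e^{2c_1p^2}$ and $\E Z^{\pm2p}\le e^{Cp^2}$, with $c_1>0$ absolute. By the Paley--Zygmund inequality,
\[
\PP(\pm\log Z\ge c_1p)\ge ce^{-Cp^2}.
\]
Taking $p=\max\{2,x/c_1\}$ settles the case $x\le2c_1n$. For larger $x$, the ratio $y$ is bounded away from $1$, and Lemma \ref{lem:events} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
With $p=2q/n$, we have $\|\Theta\|_q=L_n\|Z^{-1}\|_p^{2/n}$. Suppose first that $q\le n^2$, so that $p\le2n$. Propositions \ref{prop:upper} and \ref{prop:lower} give $\log\|Z^{-1}\|_p\asymp1+p$, where for $p<1$ the upper bound follows from the case $p=1$. Since $(1+p)/n\le3$,
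\[
\|\Theta\|_q-L_n\asymp L_n\frac{1+p}n\asymp n+q.
\]
This is the assertion, because $\lambda_n(q/n^2)\asymp1$ in this range.

Now let $q>n^2$ and put $t=q/\lambda_n(q/n^2)$, so that $cn^2\le t\le q$. From \eqref{eq:far} we get $\|\Theta\|_q\le CL_n\Psi_n(p)\le Ct$. Monotonicity in $q$ gives $\|\Theta\|_q-L_n\ge cn^2$, which suffices if $t\le L_n$. If $t>L_n$, then $I_n(t)\le t\lambda_n(q/L_n)\le Cq$, and Theorem \ref{thm:tails} gives
\[
\|\Theta\|_q\ge t\,\PP(\Theta\ge t)^{1/q}\ge ct.
\]
Thus $\|\Theta\|_q-L_n\ge\max\{cn^2,ct-L_n\}$, which is at least a constant multiple of $t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:limit}]
Stirling's formula gives $L_n/n^2\to1/(2\pi e^2)$. Since $x/\log(e+x)\le x/\lambda_n(x)\le x$, both claims for $X=V$ follow from Theorem \ref{thm:moments}.

For $X=S$, note that $S_1/\E S_1=Z_{n-1,n}$. By Kubota's formula, this is a conditional expectation of a copy of $Z_{n-1,n-1}$. Jensen's inequality and \eqref{eq:scaling} give
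\[
1\le\frac{\|\Theta_1^S\|_{q_n}}{(\E S_1)^{-2/(n-1)}}\le\big\|Z_{n-1,n-1}^{-2/(n-1)}\big\|_{q_n}.
\]
The right side tends to $1$ by Theorem \ref{thm:moments} in dimension $n-1$. By \eqref{eq:Eldan}, the denominator is asymptotic to $n^2/(2\pi e^2)$.
\end{proof}

\end{document}
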